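# Radius-free optimistic rates for nonconvex learning with sketchable gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free bounds on the uniform convergence of gradients grow with the radius of the parameter set. A stationary point may lie far from the initialization, so these bounds only guarantee a population gradient of order $n^{-1/4}$ from $n$ examples. We show that correcting the empirical gradient removes the radius from the leading term. We assume that gradients are bounded and *sketchable*, meaning that they can be decoded from a noisy linear image of the parameter. Along any adaptively chosen path of length $R$, we estimate the population gradient with error $\widetilde O(\sqrt{V/n}+(1+R)/n)$, where $V$ is the second moment of the gradient at the current point. For an unconstrained risk that is bounded below, $\widetilde O(\epsilon^{-2})$ examples then suffice to find an $\epsilon$-stationary point, which is optimal up to logarithms. This covers shallow networks with bounded inputs, fixed output weights, and Lipschitz and smooth activations and losses. It needs no norm constraint, is independent of the input dimension, and is logarithmic in the width. We also treat deep analytic networks under spectral constraints and Gaussian smoothings of Lipschitz losses. Our results concern sample size, not running time.

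## 1 Introduction

Generalization analysis asks how the behavior of a model on training data transfers to the population. For nonconvex problems, optimization methods usually certify a small gradient, so the relevant population quantity is the gradient of the risk. This leads to a basic question: how many examples are needed to make the population gradient small?

Uniform convergence of gradients was developed to answer this question. The first bounds were of order $\sqrt{d/n}$ in dimension $d$ [20]. For structured models, the work [13] replaced $\sqrt d$ by the radius $R$ of the parameter set. Lei [17] made such bounds optimistic. For shallow neural networks (SNNs) with smooth activations and self-bounding losses, and for $R\ge1$, the deviation of the empirical gradient is

$$\widetilde O\Big(R\sqrt{L_S(w)/n}+R^2/n\Big),\tag{1.1}$$

where $L_S(w)$ is the empirical mean of the squared derivative of the loss.

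These bounds have order $n^{-1/2}$ when $R$ is a constant. However, gradient descent may travel a distance of order $1/\epsilon$ before reaching an $\epsilon$-stationary point. With this radius, Eq. (1.1) only gives $\epsilon\approx n^{-1/4}$ in general. That is slower than the rate $n^{-1/3}$ of variance reduction [11], which uses no model structure. It thus remained unclear whether the structure of a network gives the rate $n^{-1/2}$ when neither the dimension nor the radius is bounded.

We show that it does. Our contributions are as follows.

- For bounded and sketchable gradients, we construct an estimator with error $\widetilde O(\sqrt{V(w)/n}+(1+R)/n)$ along every adaptively chosen path of length $R$. The path can have length $\sqrt n$ before the error exceeds $\widetilde O(n^{-1/2})$. The empirical gradient can have constant error on such a path.
- For unconstrained nonnegative losses of this kind, we obtain $\|\nabla F(\hat w)\|=\widetilde O(\sqrt{F(\hat w)/n}+1/n)$. The worst-case rate is optimal up to logarithms, and it matches the rate for convex problems.
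- We verify sketchability for smooth SNNs, for fixed-depth analytic networks under spectral constraints, and for Gaussian smoothings of Lipschitz losses.

## 2 Related work

### 2.1 Convergence of Gradients and Stationary Points

The closest results are the uniform bounds in [13, 17, 20]. Optimistic bounds for the risk itself were developed in [24]. For smooth convex problems, $\widetilde\Theta(\epsilon^{-2})$ examples are necessary and sufficient for $\epsilon$-stationarity [12]. The same work asks about the nonconvex case. There, $O(\epsilon^{-3})$ examples suffice [11], and this is optimal in a stochastic oracle model under mean-squared smoothness [1]. Our method reuses examples and exploits structure, so that lower bound does not apply.

For generalized linear models, the work [2] states a private rate of order at most $n^{-1/2}+(n\varepsilon_{\rm priv})^{-2/5}$ up to logarithms, whose non-private term is already $n^{-1/2}$. Its reduction is specific to linear predictors. For networks, we know of no earlier rate faster than $n^{-1/3}$ without polynomial dependence on the dimension, width or radius.

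### 2.2 Adaptive Data Analysis

Differential privacy answers $K$ adaptive scalar queries to accuracy $\alpha$ from $\widetilde O(\sqrt K/\alpha^2)$ examples [3], while $\widetilde\Omega(\sqrt K/\alpha)$ are necessary [26]. See [15] for recent work on this gap. We need the bound $\widetilde O(K+\alpha^{-2})$ as a tool. We prove it in Lemma 8 to be self-contained and claim no priority for it.

Vector queries are harder. Livni [19] showed that answering $\epsilon^{-2}$ arbitrary gradient queries for Lipschitz losses requires $\Omega(\epsilon^{-3})$ examples, and asked how many are needed for $\epsilon^{-2}$ gradient steps of size $\epsilon$. For sketchable gradients, our result gives $\widetilde O(\epsilon^{-2})$.

## 3 Problem Setting

### 3.1 Background

Let $P$ be a distribution on $\mathcal Z$, let $\mathcal W\subseteq\mathbb R^d$, and let $f(w;z)$ be differentiable in $w$. All functions are assumed measurable, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Define

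$$F(w)=\mathbb E_z f(w;z),\qquad \nabla F(w)=\mathbb E_z\nabla f(w;z),\qquad V(w)=\mathbb E_z\|\nabla f(w;z)\|^2 .$$

We write $F_S$ for the empirical risk on a sample $S$, and $Ph=\mathbb E_zh(z)$.

**Definition 1 (Path estimator).** A path estimator holds $n$ independent examples. In round $t$, an optimizer sends $w_t\in\mathcal W$ and the estimator returns an answer $a_t$. The optimizer may be randomized, may know $P$, and sees the examples only through earlier answers. It has *budget* $R$ if $\sum_t\|w_{t+1}-w_t\|\le R$. The number of rounds is unrestricted.

Throughout, $n\ge2$ and $\delta\in(0,1/2)$. The symbol $\Lambda$ denotes a factor $C\log^C(n/\delta)$, where $C$ is universal and may change between occurrences. The notation $\widetilde O$ hides powers of logarithms, never of $d$. The vector $g$ is standard Gaussian. We let $\operatorname{cl}(x)$ be the projection of $x$ onto $[-1,1]$, and $\Gamma(x)=\int_0^x\operatorname{cl}(s)\,ds$.

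### 3.2 Complexity Measure

Our complexity measure is a Gaussian analogue of approximate description length [7].

**Definition 2 (Sketchability).** A vector-valued map $q(w;z)$ is *$H$-sketchable* if, for every $\theta>0$, there are a random matrix $A$, independent of $g$, and a decoder $D$ such that

$$\mathbb E\|Av\|^2\le \frac{H^2}{\theta^2}\|v\|^2,\qquad \Pr\big\{\|D(A,Aw+g;z)-q(w;z)\|\le\theta\big\}\ge\frac34$$

for all $v\in\mathbb R^d$, $w\in\mathcal W$ and $z\in\mathcal Z$. Neither the law of $A$ nor the map $D$ may depend on $w$, and the law of $A$ may not depend on $z$.

The laws of $(A,Aw+g)$ and $(A,Aw'+g)$ have total variation distance at most

$$\mathbb E\|A(w-w')\|/\sqrt{2\pi}.\tag{3.1}$$

For $\theta=H\|w-w'\|$ this is below $1/2$, so some decoder output is within $\theta$ of both $q(w;z)$ and $q(w';z)$. Hence **an $H$-sketchable map is $2H$-Lipschitz in $w$**. The constant $H$ therefore plays the role of a smoothness parameter.

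## 4 Main Results

**Assumption 1.** We have $\|\nabla f(w;z)\|\le G$ on $\mathcal W\times\mathcal Z$, and $\nabla f$ is $H$-sketchable.

Our procedures know $G$, $H$ and the sketches, but not $P$.

### 4.1 Optimistic Bounds

**Theorem 1 (Convergence along paths).** *Let Assumption 1 hold and let $R\ge0$. There is a path estimator that returns a vector $a_t$ and a number $r_t$ in each round, with the following guarantee. Against every optimizer with budget $R$, with probability at least $1-\delta$, all rounds satisfy*

$$\max\Big\{\|a_t-\nabla F(w_t)\|,\ \frac{G+HR}{n}\Big\}\le r_t\le\Lambda\Big(\sqrt{\frac{V(w_t)}n}+\frac{G+HR}n\Big).$$

**Remark 1.** The term $\sqrt{V/n}$ is the usual error bound for a single fixed gradient. Model complexity enters only through the term of order $1/n$. The observable radius $r_t$ tells the optimizer when to stop.

**Theorem 2 (Radius-free stationarity).** *Let Assumption 1 hold. Let $F^*=\inf_{\mathcal W}F$, and suppose $F(w_0)-F^*\le\Delta$ for some $\Delta>0$. Suppose $\mathcal W$ contains the ball of radius $5\sqrt{n\Delta/H}$ around $w_0$, as it does when $\mathcal W=\mathbb R^d$. There is an algorithm using $n$ examples whose output satisfies, with probability at least $1-\delta$, both $F(\hat w)\le F(w_0)$ and*

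$$\|\nabla F(\hat w)\|\le\Lambda\Big(\sqrt{\frac{V(\hat w)+H(F(\hat w)-F^*)}{n}}+\frac Gn\Big).$$

**Remark 2.** For $\mathcal W=\mathbb R^d$, it follows that $\widetilde O((G^2+H\Delta)/\epsilon^2)$ examples suffice for $\epsilon$-stationarity. If also $f\ge0$, smoothness gives $\|\nabla f\|^2\le4Hf$ [24], and hence

$$\|\nabla F(\hat w)\|\le\Lambda\Big(\sqrt{HF(\hat w)/n}+G/n\Big).\tag{4.1}$$

The next result shows that the worst-case form of Eq. (4.1) is sharp, and that Theorem 1 fails for the empirical gradient. It is proved in Appendix A.

**Proposition 3 (Lower bounds).**

1. *Let $G^2/n\le H\Delta\le G^2$. There is a nonnegative loss on $\mathbb R$ satisfying Assumption 1 with constants $(G,2H)$ and having the following property. For every learner, some $P$ with $F(0)\le\Delta$ gives $|F'(\hat w)|\ge\frac14\sqrt{H\Delta/n}$ with probability at least $1/3$.*
2. *Let $R\le\sqrt n$. There is a logistic regression problem with unit-norm inputs in which $\nabla F_S(0)$ determines a point $w$ with $\|w\|\le R$ and $\|\nabla F_S(w)-\nabla F(w)\|\ge R/(20\sqrt n)$.*

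### 4.2 Comparisons

For SNNs, $V(w)$ is at most a constant times the population version of $L_S(w)$. Compared with Eq. (1.1), Theorem 1 therefore removes a factor $R$ from both terms. It also drops the self-bounding condition $|\ell''|\lesssim|\ell'|$. The guarantees differ in kind: Eq. (1.1) controls the empirical gradient on a whole ball, while Theorem 1 controls a corrected gradient on the visited path. The second is enough for optimization.

Table 1: Worst-case population gradient for smooth SNNs with a bounded initial gap. Constants and logarithms are omitted.

| Reference | Method | Rate |
|---|---|---|
| [20] | Uniform convergence, with Hessian regularity | $\sqrt{d/n}$ |
| [17] | Uniform convergence, with $R\approx1/\epsilon$ | $n^{-1/4}$ |
| [11] | Variance reduction | $n^{-1/3}$ |
| Theorem 2 | Corrected gradients | $n^{-1/2}$ |

## 5 Idea and Novelty of the Proof

An optimistic bound says that a function which is small on the sample is small on the population. We use such a statement to bound the *number of corrections* that a reweighted sample needs. The estimator compares its answer with a holdout in a random direction and changes its weights only when they disagree. This pattern comes from private multiplicative weights and holdout reuse [9, 16].

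Reweighting one sample is not enough. A path of length $R$ can encode about $R^2$ bits, enough to describe a region of probability $R^2/n$ that contains no example. No choice of weights can recover such a region.

Our main idea is to attach a fresh batch to every dyadic interval of arc length. Halving an interval halves its batch, but divides the information in its piece of the path by four. The probability that the batch can miss is therefore halved. Each batch repairs the part missed by its parent, and all levels of this tree cost the same number of examples. This gives the following result.

**Proposition 4.** *Suppose $\mathbb E\|Av\|^2\le\|v\|^2$ for all $v$. Let $\phi$ take values in a Euclidean unit ball, and set $\Phi(w)=\mathbb E_{A,g,z}\phi(A,Aw+g;z)$. For $\alpha\in(0,1/2)$, there is a path estimator using $\widetilde O(\alpha^{-2}+R/\alpha)$ examples such that, against any optimizer with budget $R$, with probability at least $1-\delta$ all answers satisfy $\|a_t-\Phi(w_t)\|\le\alpha$. The logarithms are in $(1+R)/(\alpha\delta)$.*

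The proof measures the information in a path with the binary tree noise of [5, 10]. It controls each batch by a small-ball argument [21], using PAC-Bayes [4] and the sampling proof of margin bounds [23]. To deduce Theorem 1, we telescope over sketch precisions as in multilevel Monte Carlo [14], group examples to exploit a small variance, and apply Lepski's method [18].

## 6 Applications to Neural Networks

In Sections 6.1 and 6.2, let $f(w;z)=\ell(y,\Psi(w;x))$, where $\ell(y,\cdot)$ is nonnegative, $G_\ell$-Lipschitz and $L_\ell$-smooth. It need not be convex. The proofs are in Appendix B.

### 6.1 Shallow Networks

As in [17], let $\Psi(w;x)=\sum_{j=1}^m\mu_j\gamma(x^\top w^{(j)})$, with fixed $\mu_j\in\{\pm m^{-1/2}\}$ and $\|x\|\le R_x$.

**Theorem 5.** *If $\gamma$ is $G_\gamma$-Lipschitz and $L_\gamma$-smooth, then Assumption 1 holds on the whole parameter space with*

$$G=G_\ell G_\gamma R_x,\qquad H=CR_x^2\big(G_\ell L_\gamma+L_\ell G_\gamma^2\big)\log(2m).$$

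*In particular, Eq. (4.1) holds for every width, input dimension and initialization of finite risk.*

### 6.2 Deep Networks

Let $\|x\|\le1$, $h_1=W_1x$, and $h_{l+1}=m^{-1/2}W_{l+1}\gamma(h_l)$ for $1\le l\le L$. Each hidden layer has width $m$, the output $\Psi=h_{L+1}$ is scalar, and all layers are trained. Let $\mathcal W$ be the set where $\|W_l\|_{\rm op}\le c\sqrt m$ for all $l\ge2$.

**Theorem 6.** *Suppose $\gamma$ extends to a bounded holomorphic function on a strip around $\mathbb R$, as tanh and the sigmoid do. Then Assumption 1 holds on $\mathcal W$ with $G=C'$ and $H=C'\sqrt{\log(2m)}$, where $C'\ge25$ depends only on $L,c,\gamma,G_\ell,L_\ell$.*

Theorem 1 thus applies to paths in $\mathcal W$ at every width. Theorem 2 applies if the initial operator norms are at most $(c-1)\sqrt m$ and $m\ge n\Delta$.

### 6.3 Nonsmooth Models

**Theorem 7.** *Let $f_0(\cdot;z)$ be $G$-Lipschitz on $\mathbb R^d$, and let $f(w;z)=\mathbb E_gf_0(w+sg;z)$ with $s>0$. Then Assumption 1 holds on $\mathbb R^d$ with $H=3G/s$.*

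This includes ReLU SNNs with Gaussian weight noise and a Lipschitz loss. An $\epsilon$-stationary point of the *smoothed* risk can be found from $\widetilde O((G^2+G\Delta/s)/\epsilon^2)$ examples in any dimension.

## 7 Proofs on Optimistic Bounds

When procedures run on disjoint samples, each may regard the others as part of its randomized optimizer. Their guarantees then combine by a union bound.

### 7.1 Scalar Tests

A *test* is a pair $(\psi,a)$ with $\psi:\mathcal Z\to[-1,1]$ and $a\in\mathbb R$. The reply $1$ is *$\alpha$-correct* if $P\psi\ge a-\alpha$. The reply $0$ is $\alpha$-correct if $P\psi\le a+\alpha$.

**Lemma 8.** *With $\widetilde O(K+\alpha^{-2})$ examples, one can reply to $K$ adaptively chosen tests so that all replies are $\alpha$-correct with probability at least $1-\delta$.*

*Proof.* Fix the questioner's randomness. Increase $K$ so that $K=2^J\ge2$ and $7J\eta\le\alpha$, where $\eta=K^{-1/2}$. Let $\lambda=C\log(K/\delta)$ with $C$ large. Take independent samples $S_0,\dots,S_J$ of size $N=\lceil1000\lambda^3K\rceil$, with empirical measures $P_j$.

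*Procedure.* Maintain functions $u_j$, initially zero. For the current test put

$$e_j=P_j\big[(1+\operatorname{cl}(u_j))\psi\big].$$

A *coin for $x$* equals $1$ with probability $1/(1+e^{-\lambda x/\eta})$. A *sweep* tosses a coin for $s(e_j-e_{j-1})-4\eta$ for each $j=1,\dots,J$ and $s=\pm1$. At the first outcome $1$, make the update of type $j$,

$$u_{j-1}\leftarrow u_{j-1}+2s\eta\psi,\qquad u_j\leftarrow u_j-s\eta\psi,$$

and restart the sweep. After a sweep of zeros, reply with a coin for $e_0-a$. Let $N_j$ count updates of type $j$, and abort once $W=\sum_j2^jN_j\ge K$. Then always $W<2K$ and $|u_j|\le2^{1-j}/\eta$, and at most $5KJ$ coins are tossed. Their outcomes form a transcript $\Upsilon$ that determines all tests and all $u_j$.

*Stability.* We charge only for coins equal to $1$, as in [6]. Replace one example of $S_j$. Given the earlier transcript, the log-odds of each coin change by at most $\beta=4\lambda/(N\eta)$. Only coins involving $e_j$ are affected, and at most $c_j=2^{1-j}K$ of these equal $1$.

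Consider an affected coin $Y$ with mean $p$ and log-odds difference $x$. Its log-likelihood ratio is $Z=x(Y-\bar p)$, where $|\bar p-p|\le2\beta p$ by the mean value theorem. Put $r=1/(6\beta\sqrt{c_j})\ge1$ and $\kappa=6r^2\beta^2\le r\beta\le1/6$. Since $e^y-1\le y+y^2$ for $|y|\le1$,

$$\mathbb E e^{rZ-\kappa Y}=e^{-rx\bar p}\big(1+p(e^{rx-\kappa}-1)\big)\le e^{p(2r\beta^2-\kappa+4r^2\beta^2)}\le1 .$$

Multiply these conditional bounds and apply Markov's inequality. Except with probability $e^{-\lambda}$, the total log-likelihood ratio is at most

$$(\kappa c_j+\lambda)/r\le7\lambda\beta\sqrt{c_j}\le\beta_j:=2^{-j/2}/(25\lambda).$$

Thus, for the two neighboring datasets in either order and any $\varphi$ with values in $[0,1]$,

$$\mathbb E\varphi(\Upsilon)\le e^{\beta_j}\mathbb E\varphi(\Upsilon')+e^{-\lambda}.\tag{7.1}$$

*Generalization.* Let $h:\mathcal Z\to[0,1]$ be determined by $\Upsilon$. Write $S_j=(z_1,\dots,z_N)$ and $X_i=\mathbb E[h(z_i)\mid\Upsilon,z_{<i}]$. Replace $z_i$ by an independent copy in the procedure, and apply Eq. (7.1) to $\mathbf 1_Bh(z_i)$, where $B$ is determined by $(\Upsilon,z_{<i})$. This shows that each of $\mathbb E[\mathbf 1_BX_i]$ and $\mathbb E[\mathbf 1_BPh]$ is at most $e^{\beta_j}$ times the other, plus $e^{-\lambda}$. Hence

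$$\mathbb E(X_i-e^{\beta_j}Ph)_+\le e^{-\lambda},\qquad \mathbb E(Ph-e^{\beta_j}X_i)_+\le e^{-\lambda}.$$

Let $\bar X$ be the average of the $X_i$, and let $\zeta=\sqrt{\lambda/N}$, so that $e^{-\lambda/2}\le\zeta\le\eta/(30\lambda)$. Except with probability $4e^{-\lambda/2}$, Markov's inequality gives $|Ph-\bar X|\le2\beta_j\bar X+\zeta$ and Azuma's inequality gives $|P_jh-\bar X|\le\zeta$. Now split a transcript-determined function with $|h|\le U$ into its positive and negative parts. Except with probability $8e^{-\lambda/2}$,

$$|(P-P_j)h|\le2\beta_jP_j|h|+6U\zeta.\tag{7.2}$$

With probability at least $1-\delta$, Eq. (7.2) holds for each final $u_j$ on $S_j$ and for each test function on $S_J$, and every coin for $x$ with $|x|>\eta$ equals $\mathbf 1\{x>0\}$. We work on this event.

*Counting updates.* Define

$$\Pi=\sum_{j=0}^J2^j\big[(P-P_j)u_j-P_j\Gamma(u_j)\big].$$

Adding $c\psi$ to $u_j$ raises its bracket by at least $c(P\psi-e_j)-c^2/2$. In an update of type $j$, the unknown $P\psi$ cancels, and $\Pi$ rises by at least

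$$2^j\big(s\eta(e_j-e_{j-1})-\tfrac32\eta^2\big)\ge\tfrac32\,2^j\eta^2 .$$

So finally $\Pi\ge3W/(2K)$. On the other hand, Eq. (7.2) and $2\beta_j|x|-\Gamma(x)\le2\beta_j^2$ give

$$\Pi\le\sum_{j=0}^J\big(2^{j+1}\beta_j^2+12\zeta/\eta\big)<1 .$$

Therefore $W<K$. The procedure does not abort, $N_J=0$, and $u_J=0$ throughout. Eq. (7.2) then gives $|e_J-P\psi|\le\eta$. A completed sweep gives $|e_0-e_J|\le5J\eta$. Every reply is therefore $(5J+2)\eta$-correct. □

### 7.2 Proof of Proposition 4

Let $M=2^J\ge2$. It suffices to answer paths of length less than $M$ with error $\widetilde O(1/M)$ from $\widetilde O(M^2)$ examples. Indeed, we can then choose $1/\alpha\le M=\widetilde O(1/\alpha)$ and restart with fresh data whenever the arc length passes a multiple of $M$. There are at most $1+R/M$ runs, and we give each failure probability $\delta/(1+R)$. For one run, let $\lambda=\lceil C\log(M/\delta)\rceil$ with $C$ large.

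**Slots and blocks.** Divide the arc-length interval $[0,M)$ into $M^2$ *slots* of length $1/M$. The first queried point in slot $\tau$ is its *checkpoint* $w^\tau$. Later points in the slot receive the same answer. This adds error at most $1/M$, since $\Phi$ is $1$-Lipschitz by Eq. (3.1).

A *block* is a dyadic interval $b\subseteq[0,M)$ of length $|b|\ge1$. Put $p_b=|b|/M$, so that $\sum_bp_b=J+1$. Block $b$ owns a batch $S_b$ of size $n_b=28\lambda^2M|b|$, which is untouched until its first checkpoint arrives. The batches contain $\widetilde O(M^2)$ examples in total.

**Noise.** For each dyadic interval $c\subseteq[0,M)$ of length at least $1/M$, let $g_c$ be an independent standard Gaussian vector. Put $\omega=(A,(g_c))$ and

$$\xi_\tau=\frac1{\sqrt{2J+1}}\sum_{c\supseteq\tau}g_c,\qquad \phi_\tau(z,\omega)=\phi(A,Aw^\tau+\xi_\tau;z).$$

Let $\mathsf E,\mathsf P$ integrate over $\omega$ and $z\sim P$. Let $\mathsf E_b,\mathsf P_b$ integrate over $\omega$ and $z$ uniform on $S_b$. Here $\omega$ is only a variable of integration, and the realized path is held fixed. In particular, $\mathsf E\phi_\tau=\Phi(w^\tau)$.

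**Estimator.** Maintain functions $u_b(z,\omega)$, initially zero. Draw a list of $K=10\lambda M^2$ independent standard Gaussian vectors, in groups of $\lambda$. Run Lemma 8 on separate data, with $K$ tests, tolerance $1/M$ and failure probability $\delta/3$. Put $\kappa=5(J+1)$ and $B=\sqrt{2\lambda}$. At a checkpoint in slot $\tau$, do the following.

1. Compute $a=\sum_{b\supseteq\tau}\mathsf E_b[u_b\phi_\tau]$ and take an unused group of vectors.
2. For each $v$ in the group, form the *probe* $\chi=\operatorname{cl}(\langle v,\phi_\tau\rangle/B)$. Test the function $z\mapsto\mathbb E_\omega\chi(z,\omega)$ against the threshold $\sum_{b\supseteq\tau}\mathsf E_b[u_b\chi]+(\kappa+1)/M$.
3. At the first reply $1$, make a *correction*: add $\chi/M$ to $u_b$ for every $b\supseteq\tau$, and return to step 1. If all replies are $0$, output $a$.

Abort after $9M^2$ corrections. Step 1 is then visited at most $10M^2$ times.

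**Outputs are accurate.** At a visit to step 1, consider the signed measure $\mathsf R h=\mathsf Eh-\sum_{b\supseteq\tau}\mathsf E_b[u_bh]$. Its total variation is at most $1+9(J+1)M$, and $\mathsf R\phi_\tau=e:=\Phi(w^\tau)-a$. For a fresh $v$, the Gaussian tail bound gives

$$\mathbb E_v\big|\mathsf R\chi-\langle v,e\rangle/B\big|\le\big(1+9(J+1)M\big)e^{-\lambda}\le\frac1{100M}.$$

Also $\Pr\{\langle v,e\rangle\ge\|e\|\}>0.158$. So if $\|e\|>B(\kappa+3)/M$, each $v$ independently gives $\mathsf R\chi>(\kappa+2)/M$ with probability at least $1/7$. The only correct reply to such a probe is $1$. Take a union bound over the visits. Outside an event of probability $10M^2(6/7)^\lambda\le\delta/3$, correct replies imply that every output has error at most $B(\kappa+3)/M=\widetilde O(1/M)$.

It remains to exclude an abort. The next lemma bounds the probability that a batch can miss.

**Lemma 9.** *With probability at least $1-\delta/3$, every block $b$ and every convex combination $h$ of probes made in $b$ satisfy*

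$$\mathsf P\Big\{|h|>4\sqrt{\mathsf E_bh^2/p_b}+3/|b|\Big\}\le p_b/2 .$$

*Proof.* Condition on the Gaussian list and on the history up to the first checkpoint $w^b$ of $b$. The batch $S_b$ is still an independent sample from $P$.

Let $N=2\lambda|b|^2$. A *hypothesis* $\vartheta$ consists of a matrix $A$, vectors $(y_\tau)_{\tau\subseteq b}$, and $N$ pairs $(v_i,\tau_i)$ of a listed vector and a slot in $b$. It defines

$$h_\vartheta(z)=\frac1N\sum_{i=1}^N\operatorname{cl}\big(\langle v_i,\phi(A,y_{\tau_i};z)\rangle/B\big).$$

Under the prior $\nu$, take $y_\tau=Aw^b+\xi_\tau$ and independent uniform pairs. Under the posterior $\pi$, take $y_\tau=Aw^\tau+\xi_\tau$ and draw the pairs independently according to the coefficients of $h$. In an empty slot, $w^\tau$ means the latest checkpoint in $b$, or $w^b$ if there is none yet.

The map $\tau\mapsto w^\tau-w^b$ is a sum of step functions whose jumps $d_i$ satisfy $\sum_i\|d_i\|\le|b|$. Each step is supported on a disjoint union of at most $2J+1$ dyadic intervals. Its image under $A$ is produced by shifting the corresponding $g_c$ by $\sqrt{2J+1}\,Ad_i$. The total shift of $(g_c)$ has norm at most $(2J+1)\sum_i\|Ad_i\|$. Data processing and Minkowski's inequality give

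$$\mathrm{KL}(\pi\|\nu)\le\tfrac12(2J+1)^2|b|^2+N\log(KM^2)\le\tfrac52\lambda^2|b|^2 .$$

For a fixed set $E$ with empirical frequency $P_{S_b}(E)$, we have $\mathbb E\exp\{n_b(P(E)/2-P_{S_b}(E))\}\le1$. Integrate this over $\nu$ with $E=\{|h_\vartheta|>x\}$. Then apply Markov's inequality and the variational formula for relative entropy. With probability at least $1-|b|e^{-\lambda}$, simultaneously for all posteriors and all positive multiples $x$ of $1/|b|$,

$$(\pi\otimes P)\{|h_\vartheta|>x\}\le2(\pi\otimes P_{S_b})\{|h_\vartheta|>x\}+\frac{2(\mathrm{KL}(\pi\|\nu)+\lambda)}{n_b}.$$

Only $x\le1$ needs a union bound. Uniformity over posteriors allows the path and $h$ to depend on $S_b$.

For each $(z,\omega)$, Hoeffding's inequality gives $|h_\vartheta-h|\le1/|b|$ except with probability $2e^{-\lambda}$ over the pairs. Put $y=4\sqrt{\mathsf E_bh^2/p_b}$, and choose the multiple $x\in[y+1/|b|,\,y+2/|b|)$. Then

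$$\mathsf P\{|h|>y+3/|b|\}\le2\mathsf P_b\{|h|>y\}+6e^{-\lambda}+\frac{7\lambda^2|b|^2}{n_b}\le\frac{p_b}8+\frac{p_b}8+\frac{p_b}4 .$$

A union bound over the blocks finishes the proof. □

**Counting corrections.** Suppose Lemma 9 holds and all replies are correct. Let $o=[0,M)$ be the root block, and define

$$\Pi=\mathsf Eu_o-\frac12\sum_b\mathsf E_bu_b^2 .$$

A correction has $\mathsf R\chi\ge\kappa/M$, and it raises $\Pi$ by at least $\mathsf R\chi/M-(J+1)/(2M^2)$. After $T$ corrections,

$$\Pi\ge\tfrac92(J+1)\,T/M^2.\tag{7.3}$$

For an upper bound, use the seminorms

$$\|u\|_{(p)}=\sup\big\{\mathsf E[|u|\rho]:0\le\rho\le1,\ \mathsf E\rho\le p\big\}.$$

If $\mathsf P\{|u|>x\}\le p/2$, splitting at level $x$ gives $\|u\|_{(p)}\le\|u\|_{(p/2)}+px$. Let $T_b$ count the corrections in $b$. When $T_b>0$, the function $Mu_b/T_b$ is a convex combination of probes. Lemma 9 therefore yields

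$$\|u_b\|_{(p_b)}\le\|u_b\|_{(p_b/2)}+4\sqrt{p_b\,\mathsf E_bu_b^2}+3T_b/M^2,\tag{7.4}$$

which is trivial when $T_b=0$.

If $b$ has children $b',b''$, then $u_b=u_{b'}+u_{b''}$ and $p_{b'}=p_{b''}=p_b/2$. The first term on the right is then at most $\|u_{b'}\|_{(p_{b'})}+\|u_{b''}\|_{(p_{b''})}$. If $|b|=1$, it is at most $T_b/(2M^2)$. Iterate Eq. (7.4) from the root, using $4\sqrt{px}\le x/2+8p$ and $\sum_bT_b=(J+1)T$. Since $\mathsf Eu_o\le\|u_o\|_{(1)}$, we obtain

$$\Pi\le8(J+1)+\tfrac72(J+1)\,T/M^2 .$$

With Eq. (7.3), this gives $T\le8M^2$. The estimator does not abort, and Proposition 4 follows. □

### 7.3 Proof of Theorem 1

Let $q$ be any $H$-sketchable map with $\|q\|\le G$. Write $Q(w)=\mathbb E_zq(w;z)$ and $V_q(w)=\mathbb E_z\|q(w;z)\|^2$.

**Lemma 10.** *Let $\sigma,\epsilon\in(0,G]$. There is a path estimator using $\widetilde O(\sigma^2/\epsilon^2+(G+HR)/\epsilon)$ examples such that, against any optimizer with budget $R$, with probability at least $1-\delta$ we have $\|a_t-Q(w_t)\|\le\epsilon$ whenever $V_q(w_t)\le\sigma^2$. The logarithms are in $(G+HR)/(\epsilon\delta)$.*

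*Proof.* By increasing $\sigma$, assume $\sigma^2\ge G\epsilon$. Let $\lambda=\lceil C\log(2G/\epsilon)\rceil$ and $\theta_j=2^{-j}G$. Let $I$ be the first index with $\theta_I\le\epsilon/8$.

*Telescoping.* For $1\le j\le I$, take $8\lambda$ independent sketches of precision $\theta_j/3$. Select a decoded vector that is within $2\theta_j/3$ of more than half of them, or zero if none exists. Except with probability $e^{-\lambda}$, it is within $\theta_j$ of $q$. Replace it by zero if its norm is at most $2\theta_j$, and call the result $D_j$. Outside the same exceptional event,

$$\|D_j-q\|\le3\theta_j,\qquad D_j\ne0\ \Longrightarrow\ \|q\|>\theta_j.$$

Both properties also hold for $D_0=0$. Let $Y_j=D_j-D_{j-1}$, replaced by zero if its norm exceeds $9\theta_j$. Then

$$\Big\|\sum_{j=1}^I\mathbb EY_j-Q(w)\Big\|\le3\theta_I+10GIe^{-\lambda}.\tag{7.5}$$

The variable $Y_j$ is a function of $z$ and one stacked sketch with $\mathbb E\|Av\|^2\le c_j^2\|v\|^2$, where $c_j=10\sqrt\lambda H/\theta_j$.

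*Grouping.* Treat $k_j=\lceil\theta_j^2/\sigma^2\rceil\le1+\theta_j/\epsilon$ examples as one observation. Using the same sketch for the whole group, define

$$\phi_j=\frac1{9\lambda\theta_j}\sum_{i=1}^{k_j}Y_j(z_i),$$

replaced by zero if its norm exceeds $1$. Let $\Phi_j$ be its mean.

Suppose $V_q(w)\le\sigma^2$. The number of $i$ with $\|q(w;z_i)\|>\theta_j$ is then binomial with mean at most $2$, so it exceeds $\lambda$ with probability at most $32e^{-\lambda}$. The replacement requires more than $\lambda$ nonzero terms. Therefore

$$\Big\|\frac{9\lambda\theta_j}{k_j}\Phi_j(w)-\mathbb EY_j\Big\|\le9\theta_j(2k_j+32)e^{-\lambda}.$$

Together with Eq. (7.5), this shows that $\sum_j(9\lambda\theta_j/k_j)\Phi_j(w)$ is within $\epsilon/2$ of $Q(w)$.

Estimate each $\Phi_j$ on separate data by Proposition 4, with failure probability $\delta/I$ and accuracy $\alpha_j=k_j\epsilon/(18I\lambda\theta_j)<1/2$. This adds error at most $\epsilon/2$. After rescaling $w$ to $c_jw$ and $A$ to $A/c_j$, the budget is $c_jR$. The number of examples for level $j$ is

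$$k_j\,\widetilde O\Big(\frac1{\alpha_j^2}+\frac{c_jR}{\alpha_j}\Big)=\widetilde O\Big(\frac{\theta_j^2}{k_j\epsilon^2}+\frac{HR}\epsilon\Big)=\widetilde O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{HR}\epsilon\Big).\qquad\square$$

*Proof of Theorem 1.* Put $\rho=(G+HR)/n$. For $0\le i\le\lceil\log_2n\rceil$, set $\sigma_i=2^{-i}G$ and $\epsilon_i=\Lambda(\sigma_i/\sqrt n+\rho)$. Run Lemma 10 for each pair $(\sigma_i,\epsilon_i)$, with total failure probability $\delta/2$. If $\epsilon_i>G$, simply answer zero. Since $(G+HR)/\epsilon_i\le n$, all logarithms are in $n/\delta$. For a sufficiently large $\Lambda$, these runs use at most $n/2$ examples.

Given their answers $a^{(i)}$, return the one with the largest $i$ such that $\|a^{(i)}-a^{(i')}\|\le2\epsilon_{i'}$ for all $i'<i$. Let $i^*$ be the largest index with $\sigma_{i^*}^2\ge V_q(w_t)$. All runs up to $i^*$ are accurate, so $i^*$ qualifies, and the returned answer has error at most $3\epsilon_{i^*}$. Since $\sigma_{i^*}\le2\sqrt{V_q(w_t)}+G/n$, we obtain

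$$\|a_t-Q(w_t)\|\le\Lambda_1\big(\sqrt{V_q(w_t)/n}+\rho\big)\tag{7.6}$$

for a factor $\Lambda_1\ge1$ of the same form as $\Lambda$. Apply this to $q=\nabla f$.

On the other half of the sample, apply it to $\|\nabla f\|^2/G$. This map is bounded by $G$ and has second moment at most $V$. It is $2H$-sketchable, by projecting the decoded gradient onto the ball of radius $G$ before squaring. After enlarging $\Lambda_1$, we obtain an estimate $\widehat V\ge0$ of $V=V(w_t)$ with

$$|\widehat V-V|\le G\Lambda_1\big(\sqrt{V/n}+\rho\big)\le V/2+2n\Lambda_1^2\rho^2 .$$

Set $r_t=\Lambda_1\big((2\widehat V/n)^{1/2}+3\Lambda_1\rho\big)$. Then

$$\Lambda_1\big(\sqrt{V/n}+\rho\big)\le r_t\le\Lambda_1\big(\sqrt{3V/n}+5\Lambda_1\rho\big),$$

which proves the theorem. □

### 7.4 Proof of Theorem 2

Let $k_*=\lceil\log_2n\rceil$, $s_k=2^{-k}G/H$ and $\hat w_0=w_0$. The claim is trivial for bounded $n$, so assume $n\ge2k_*$. Phase $k=1,\dots,k_*$ starts at $\hat w_{k-1}$. It runs Theorem 1 on $\lfloor n/k_*\rfloor$ fresh examples, with budget $ns_k$ and failure probability $\delta/k_*$.

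If an answer satisfies $\|a\|\le3r$, the phase *succeeds* and the current point becomes $\hat w_k$. Otherwise move by $-s_ka/\|a\|$. The phase *fails* after $n$ moves, or if a move would leave $\mathcal W$. Stop at the first failure or after phase $k_*$, and output the last defined $\hat w_k$.

Assume that all guarantees of Theorem 1 hold. In phase $k$ we have $r\ge Hs_k$. Since $F$ is $2H$-smooth, travelling a distance $x\le s_k$ along a move within $\mathcal W$ lowers $F$ by at least

$$x(\|a\|-r)-Hx^2\ge Hs_kx.\tag{7.7}$$

Until the path reaches the boundary of the ball in the theorem, phase $k$ therefore travels at most $\min\{ns_k,\Delta/(Hs_k)\}$. These numbers sum to at most $4\sqrt{n\Delta/H}$, so the boundary is never reached. In particular, $F$ never increases.

Let $\hat w=\hat w_k$ be the output. If $k\ge1$, success gives $\|\nabla F(\hat w)\|\le4r$. If $k=0$, we have $\|\nabla F(\hat w)\|\le G=Hs_0$. In both cases,

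$$\|\nabla F(\hat w)\|\le\Lambda\big(\sqrt{V(\hat w)/n}+G/n+Hs_k\big).$$

If $k=k_*$, then $Hs_k\le G/n$. Otherwise phase $k+1$ made $n$ moves, and Eq. (7.7) gives $F(\hat w)-F^*\ge nHs_k^2/4$. Thus $Hs_k\le2\sqrt{H(F(\hat w)-F^*)/n}$. □

## 8 Conclusions

For bounded and sketchable gradients, the factor $R$ in the leading term of uniform convergence can be removed by correcting the empirical gradient along the training path. This gives the optimal sample complexity $\widetilde O(\epsilon^{-2})$ for stationarity, including for smooth SNNs with no norm constraint. We have not optimized the logarithms or analyzed the running time, and we do not claim that the term $HR/n$ is optimal for long paths. It also remains open whether the stationarity result for deep networks holds at small width.

## Appendix

## A Proofs on Lower Bounds

*Proof of Proposition 3.* For the first part, let $z\in\{0,\pm1\}$ and

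$$f(w;z)=|z|\,\frac{G^2}H\,\Gamma\Big(\frac{Hw}G-z\Big).$$

The derivative is bounded by $G$ and is $H$-Lipschitz. It is $2H$-sketchable, by evaluating it at $w+\theta g/(2H)$. Put $p=H\Delta/G^2$ and $\beta=1/(4\sqrt{np})\le1/4$. Under $P_\pm$, let $z\neq0$ with probability $p$, with conditional mean $\pm\beta$. Then $F(0)=\Delta/2$.

Under $P_+$ we have $F'(w)\le-pG\beta$ for $w\le0$. Under $P_-$ we have $F'(w)\ge pG\beta$ for $w\ge0$. The relative entropy between the two samples is $np\beta\log\frac{1+\beta}{1-\beta}\le3/16$, so their total variation distance is below $1/3$. Under one of them, the output lies on the wrong half-line with probability at least $1/3$. Finally, $pG\beta=\frac14\sqrt{H\Delta/n}$.

For the second part, let $f(w;x)=\log(1+e^{-w^\top x})$ and $x=(e_0+e_j)/\sqrt2$, where the $e_i$ are orthonormal and $j$ is uniform on $\{1,\dots,2n\}$. The vector $\nabla F_S(0)$ reveals the set $U$ of observed indices. Take $w=(R/\sqrt n)\sum_{j\in U}e_j$. Every observed input has margin $s=R/\sqrt{2n}$, while at least half of the population has margin zero. The $e_0$-coordinates of the two gradients thus differ by at least $\tanh(s/2)/(4\sqrt2)\ge R/(20\sqrt n)$. □

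## B Proofs on Neural Networks

A noisy copy $w+sg$ corresponds to a block $s^{-1}\mathrm{Id}$ in the sketch matrix. Zero rows supply the decoder with independent Gaussian noise. For $\theta\ge G$, we can always take $A=0$ and $D=0$.

### B.1 Proof of Theorem 5

Adding noise to every neuron can create a bias that grows with $m$. We remove it by randomized telescoping [22], which was used for two-layer networks in [8].

Let $I=\lceil\log_4m\rceil$ and $s_l=2^{-l}s$. The sketch contains a copy $\tilde w=w+sg$. In addition, for each neuron $j$ and each $1\le l\le I$, draw an independent Bernoulli variable $\beta_{jl}$ with mean $4^{-l}$. If $\beta_{jl}=1$, include independent noisy copies $y_{jl},y'_{jl}$ of $w^{(j)}$, with noise levels $s_l,s_{l-1}$. Otherwise use zero rows. Then

$$\mathbb E\|Av\|^2=(1+5I/4)\|v\|^2/s^2 .$$

Define

$$\hat\gamma_j=\gamma(x^\top\tilde w^{(j)})+\sum_{l=1}^I4^l\beta_{jl}\big(\gamma(x^\top y_{jl})-\gamma(x^\top y'_{jl})\big),\qquad \widehat\Psi=\sum_j\mu_j\hat\gamma_j .$$

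The expectations telescope, so $\hat\gamma_j$ has bias at most $G_\gamma R_xs_I$. Its variance is at most $(1+5I)G_\gamma^2R_x^2s^2$. The $\hat\gamma_j$ are independent and $ms_I^2\le s^2$, so

$$\mathbb E(\widehat\Psi-\Psi(w;x))^2\le5(I+1)G_\gamma^2R_x^2s^2 .$$

Smoothness of $\gamma$ gives $\mathbb E\|\nabla\Psi(\tilde w;x)-\nabla\Psi(w;x)\|^2\le L_\gamma^2R_x^4s^2$. Since $\|\nabla\Psi\|\le G_\gamma R_x$, the decoder $D=\ell'(y,\widehat\Psi)\nabla\Psi(\tilde w;x)$ has root mean square error at most

$$sR_x^2\big(G_\ell L_\gamma+L_\ell G_\gamma^2\sqrt{5(I+1)}\big).$$

Choose $s$ to make this $\theta/2$, and apply Chebyshev's inequality. The resulting constant $\theta\sqrt{1+5I/4}/s$ is at most the stated $H$. □

### B.2 Proof of Theorem 6

Here constants $C$ may depend on $L,c,\gamma,G_\ell,L_\ell$. Choose $\rho>0$ so that $\gamma$ is holomorphic near the strip $|\operatorname{Im}\zeta|\le\rho$, with $\gamma,\gamma'$ bounded on it. Backpropagation gives

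$$b_{L+1}=1,\qquad b_l=m^{-1/2}\operatorname{diag}(\gamma'(h_l))W_{l+1}^\top b_{l+1},$$

$$\nabla_{W_1}\Psi=b_1x^\top,\qquad \nabla_{W_{l+1}}\Psi=m^{-1/2}b_{l+1}\gamma(h_l)^\top .$$

Hence $\|\nabla\Psi\|\le C$. This remains true for complex weights if the hidden pre-activations lie in the strip and $\|W_l\|_{\rm op}\le(c+1)\sqrt m$ for $l\ge2$.

We cancel the bias with imaginary noise, a device from measurement error models [25]. From a copy $w+sg$, the decoder forms $w+s\Xi$, where $\Xi=g+\mathrm ig'$ and $g'$ is independent.

For a complex perturbation $X$, let $\tilde h_l(X)$ be the pre-activations at $w+X$ after two truncations. For $l\ge2$, project $X_l$ onto the convex set $\{\|X_l\|_{\rm op}\le\sqrt m\}$. Also project every argument of $\gamma$ onto the strip. Induction on $l$ shows that $\tilde h_l$ is $C$-Lipschitz from the Frobenius norm to the Euclidean norm.

Let $t_l=2^{-l}t_0$, and define for each coordinate $j$

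$$c_{lj}=\mathbb E\tilde h_{lj}(t_l\Xi),\qquad Y_{lj}=\frac1{2\pi}\int_0^{2\pi}\big|\tilde h_{lj}(t_le^{\mathrm i\varphi}\Xi)-c_{lj}\big|\,d\varphi .$$

The variables $e^{\mathrm i\varphi}\Xi$ and $\Xi$ have the same law. Gaussian concentration and Jensen's inequality therefore give $\mathbb E\exp(Y_{lj}^2/(Ct_0)^2)\le2$. Also $\mathbb E\|\Xi_l\|_{\rm op}\le4\sqrt m$ for $l\ge2$. Choose $t_0$ to be a sufficiently small constant times $1/\sqrt{\log(2m)}$. With probability at least $3/4$, all $Y_{lj}\le\rho/4$ and $t_0\|\Xi_l\|_{\rm op}\le\sqrt m$ for all $l\ge2$.

On this event, we claim that

$$|h_{lj}(w+t\Xi)-h_{lj}(w)|\le\rho\qquad\text{for all complex }|t|\le t_{l+1}.$$

Suppose the claim holds for the earlier layers. Then no truncation affects layer $l$ on $|t|\le t_l$, so $h_l(w+t\Xi)=\tilde h_l(t\Xi)$ is holomorphic there. Cauchy's formula gives $|h_{lj}(w+t\Xi)-c_{lj}|\le2Y_{lj}$ for $|t|\le t_l/2$. Comparing with $t=0$ proves the claim.

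Consequently, $\Psi(w+t\Xi)-\Psi(w)$ and $\nabla\Psi(w+t\Xi)-\nabla\Psi(w)$ are holomorphic and bounded by $C$ on $|t|\le t_{L+2}$, and both vanish at zero. By the Schwarz lemma, their norms at $t=s\le t_{L+2}$ are at most $Cs/t_{L+2}$. Use the decoder

$$D=\ell'\big(y,\operatorname{Re}\Psi(w+s\Xi;x)\big)\operatorname{Re}\nabla\Psi(w+s\Xi;x),$$

set to zero if a hidden pre-activation leaves the strip. On the event above, its error is at most $C_1s/t_{L+2}$ for a constant $C_1$ that also bounds $\|\nabla f\|$. For $\theta\le C_1$, take $s=\theta t_{L+2}/C_1$. The sketch constant is $\theta/s\le C\sqrt{\log(2m)}$. □

### B.3 Proof of Theorem 7

We have $\nabla f(w;z)=\mathbb E\nabla f_0(w+sg;z)$, where $\nabla f_0$ exists almost everywhere and is bounded by $G$. For $\theta<G$, average $\nabla f_0$ over $k=\lceil4G^2/\theta^2\rceil$ independent noisy copies. The mean squared error is at most $\theta^2/4$, so the error is at most $\theta$ with probability at least $3/4$. Finally, $\|Av\|^2=k\|v\|^2/s^2\le5G^2\|v\|^2/(s\theta)^2$. □
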